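# Equational calculi of equality-free first-order logics: the predicate complement and the number of predicate variables

Claude

*Autonomous unpublished manuscript*

We determine when the identities of the pure first-order algebras of quasiary predicates (no equality, at least two names) have a basis with boundedly many predicate variables. With the predicate complement, all identities follow from the distributive lattice laws, the distributivity of renominations and existential quantifiers over disjunction, and the valid identities in **one** predicate variable. Without the predicate complement, no equational basis has a bounded number of variables. We also answer positively the finite-variable axiomatization problem for two classical equality-free varieties. Representable quasi-polyadic algebras of any dimension at least 2 have a basis in three variables. Representable diagonal-free cylindric algebras of finite dimension $n\ge2$, and hence the modal logic $\mathbf{S5}^n$, have a basis in $3n(n-1)2^{n-2}$ variables. The bases obtained are infinite.

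Key words: logic, partial predicate, composition algebra, identity, polyadic algebra, diagonal-free cylindric algebra, completeness.

## Introduction

Logics of partial quasiary predicates are designed for reasoning about programs: a predicate may depend on any number of names and may be undefined. Complete sequent calculi are constructed in [1] for the pure first-order logic $L^Q_\bot$ with extended renominations, and for its extension $L^{QC}_\bot$ by the predicate complement. The latter composition comes from Floyd–Hoare logic with partial conditions [2]. These calculi eliminate quantifiers using an infinite stock of totally unessential names, but an arbitrary quasiary predicate has no such names. This raises the question of which laws of the composition algebras themselves suffice to derive all the others.

For total predicates this is the axiomatization problem of algebraic logic [3]. In finite dimensions from three on there is no finite basis, with equality [4] or without it [5]; for infinite dimensions see [6]. The next question is whether some infinite basis uses only boundedly many predicate variables. The answer is negative for relation algebras [7], for cylindric algebras [8] (see also the recent [9]), and for the product modal logics $\mathbf K^n$, $n\ge3$ [10]. The argument of [8] depends on equality. The equality-free case, that of polyadic and diagonal-free algebras, is recorded as a long-standing open problem in [11], where a negative answer is expected.

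The purpose of this work is to settle this question for the logics of [1] and for their classical counterparts. For at least two names we prove the following.

- For $L^{QC}_\bot$ and for quasi-polyadic algebras, one predicate variable suffices beyond a few elementary laws, however many names there are (Theorems 2 and 3).
- For $L^Q_\bot$, no bounded number of variables suffices (Theorem 4). So it is the predicate complement that makes a bounded basis possible.
- For diagonal-free algebras of finite dimension $n$, a number of variables depending only on $n$ suffices (Theorem 6).

Several ingredients have precedents. Johnson [5] used elements of deficient dimension to compare algebras with and without equality. Splitting of atoms is the main tool of [8]; we use the opposite fact, that without equality a splitting can be realized by duplicating values. One-variable identities are studied in [12], and numbers of generators in [13]. Section 4 uses the step-by-step method [14]. The proofs rely only on standard facts of model theory and equational logic.

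## 1. Composition algebras and their identities

Let $V$ be a set of names, $|V|\ge2$, and $A$ a nonempty set of values. We treat a nominative set as a map $d:V\to A\cup\{\bot\}$, where $d(x)=\bot$ means that $x$ has no value. The set of all such maps is ${}^VA$.

A *renaming* is a map $\rho:V\to V\cup\{\bot\}$ that moves finitely many names. We let all these maps fix $\bot$. The composite $d\rho$ is then the result of an extended renomination of $d$. For $X\subseteq{}^VA$ put

$$s_\rho X=\{d\mid d\rho\in X\},\qquad \exists_xX=\{d\mid d[x\mapsto a]\in X\text{ for some }a\in A\},$$

$$\forall_xX=-\exists_x{-X},\qquad e_x=\{d\mid d(x)\ne\bot\}.$$

**Basic compositions.** An R-predicate is a pair $(T,F)$ of subsets of ${}^VA$, its truth and falsity domains. It is a P-predicate if $T\cap F=\varnothing$. The compositions of $L^Q_\bot$ are

$$\neg(T,F)=(F,T),\qquad (T,F)\vee(T',F')=(T\cup T',\,F\cap F'),$$

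$$R_\rho(T,F)=(s_\rho T,s_\rho F),\qquad \exists x(T,F)=(\exists_xT,\forall_xF),\qquad Ex=(e_x,-e_x).$$

The logic $L^{QC}_\bot$ also has the predicate complement ${\sim}(T,F)=(-(T\cup F),\varnothing)$. The compositions $\wedge$ and $\forall x$ are defined from $\vee$ and $\exists x$ by De Morgan's laws.

**Identities.** Terms are built from predicate variables by compositions. An identity is *valid in semantics R* if it holds for all $A$ and all R-predicates. Validity in semantics P is defined likewise. A *basis* is a set of valid identities from which all valid identities follow in equational logic. The word *variable* always means a predicate variable, never a name.

**Set algebras.** We use three kinds of Boolean algebras with operators.

- An *extended* set algebra consists of all subsets of ${}^VA$, with all $s_\rho$, the constants $e_x$, and the operations $c_xX=\{d\mid d[x\mapsto a]\in X\text{ for some }a\in A\cup\{\bot\}\}$.
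- A *polyadic* set algebra consists of all subsets of $A^V$, with the operations $c_x$ and $s_\rho$ defined without $\bot$.
- A *diagonal-free* set algebra is a polyadic one with the $s_\rho$ omitted.

The last two kinds generate the varieties of representable quasi-polyadic algebras and of representable diagonal-free cylindric algebras. An identity of a given kind is *valid* if it holds in all set algebras of that kind.

**Statement 1.** In each of these semantics, an identity whose names lie in $V_0\subseteq V$ is valid over $V$ iff it is valid over $V_0$.

Indeed, its operations never change the values outside $V_0$, so these values are just parameters.

A Boolean algebra with operations of one of the three kinds is *$k$-correct* if its operations $c_x,s_\rho$ distribute over $\vee$ and it satisfies all valid identities in at most $k$ variables. Every $k$-generated subalgebra of a $k$-correct algebra satisfies all valid identities. To see this, replace the variables of an identity by terms in the $k$ generators.

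Let $V$ be finite and let $B$ be 1-correct. The $s_\rho$ are Boolean endomorphisms, and $s_\rho s_\sigma=s_{\rho\sigma}$. For $S\subseteq V$, the set $B_S=\{b\mid c_xb=b\text{ for all }x\notin S\}$ is a Boolean subalgebra. We also have

$$c_x(a\wedge b)=c_xa\wedge b\quad\text{whenever }c_xb=b.\tag{1}$$

This holds because $c_x(a\wedge b)\le b$, $c_x(a\wedge-b)\le-b$, and these two elements have join $c_xa$.

Let $c_V$ be the composite of all $c_x$. We call $B$ *simple* if $0\ne1$ and $c_Vb=1$ for every $b\neq0$.

**Statement 2.** Let $V$ be finite and $B$ be 1-correct.

a) An identity that fails in $B$ fails in a countable simple quotient of a subalgebra of $B$.

b) If $B$ is countable and simple and satisfies all valid identities, then it embeds in a set algebra with $A$ countable.

*Proof.* a) We may assume that $B$ is finitely generated and that the identity is $t=0$, where $t$ takes a value $b\ne0$. Take an ultrafilter of $B_\varnothing$ containing $c_Vb$. Identify $a$ with $a'$ if $a\wedge e=a'\wedge e$ for some $e$ in this ultrafilter. This is a congruence, by (1) and $s_\rho e=e$. By (1), an element $a$ stays nonzero iff $c_Va$ is in the ultrafilter, and in that case $c_Va$ becomes $1$.

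b) Introduce a $|V|$-ary relation symbol for each element of $B$, and in the extended case a constant $\bot$. The requirement that these relations form an embedding is a countable first-order theory. A finite part of it says that certain terms $p_i$ have empty values and certain terms $q_j$ have nonempty values. The term $\theta=\bigwedge_i-c_Vp_i\wedge\bigwedge_jc_Vq_j$ has value $1$ in $B$, so $\theta=0$ is not valid. A set algebra in which $\theta$ has a nonempty value satisfies this finite part. Now apply compactness and the Löwenheim–Skolem theorem. ∎

## 2. Logics with the predicate complement. The completeness theorems

In this section the algebras are extended or polyadic. Up to the end of Theorem 1, $V=\{x_1,\dots,x_n\}$ is finite. An element is *deficient* if some $c_x$ fixes it.

**Statement 3.** In a simple 1-correct algebra $B$, any finite set of deficient elements lies in a one-generated subalgebra.

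*Proof.* Write $B_j$ for $B_{\{x_1,\dots,x_j\}}$. Every deficient element is obtained from an element of $B_{n-1}$ by permuting names. So it suffices to prove, for $j<n$, that each finite subset of $B_j$ lies in a subalgebra generated by one element of $B_{j+1}$. For $j=0$ this is clear, since $B_0=\{0,1\}$.

Let $j>0$. We may assume that the given elements $a_1,\dots,a_m$ partition $1$. Put $y=x_j$ and $z=x_{j+1}$, and write $b'$ for the result of transposing $y,z$ in $b$. By induction, one element $h\in B_j$ generates all the elements $c_ya_r\in B_{j-1}$. Define

$$L=\bigvee_{r<l}(a_r'\wedge a_l),\qquad g=L\vee\Big(h\wedge h'\wedge\bigvee_r(a_r'\wedge a_r)\Big).$$

Then $g\in B_{j+1}$. The renaming $z\mapsto y$ sends both $b$ and $b'$ to $b$ when $b\in B_j$. It therefore sends $g$ to $h$. The elements $a_r'\wedge a_l$ are pairwise disjoint, so $g\wedge-g'=L$. Thus $g$ generates $L$ and all $c_ya_r$.

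Put $b_r=a_r\vee\dots\vee a_m$. By (1) and $c_za_i'=c_ya_i$,

$$c_z(L\wedge b_r')=\bigvee_{r\le i<l}(c_ya_i\wedge a_l).$$

Hence $a_r=b_r\wedge c_ya_r\wedge-c_z(L\wedge b_r')$. Since $b_1=1$ and $b_{r+1}=b_r\wedge-a_r$, the element $g$ generates every $a_r$. ∎

**Theorem 1 (counter-model existence).** If a term $t$ has a nonzero value in a countable simple 1-correct algebra $B$, then it has a nonempty value in a set algebra.

*Proof.* We treat the extended kind. For the polyadic kind, omit everything concerning $\bot$ and $e_x$.

Let $C$ be the subalgebra generated by the deficient elements. By Statement 3 it satisfies all valid identities. By Statement 2 we may identify it with an algebra of subsets of ${}^VA$, where $A$ is countable.

Call a renaming *singular* if it is not a permutation of $V$. For singular $\rho$, every $s_\rho b$ is deficient. Call a nominative set *singular* if it has an undefined name or a repeated value.

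Let $D$ be the least Boolean subalgebra of $B$ that contains all $e_x$ and the values of all subterms of $t$, and is closed under all $s_\rho$. It is finite. For an atom $\alpha$ of $D$, let $\alpha^\rho$ be the unique atom with $\alpha\le s_\rho\alpha^\rho$. Then $(\alpha^\rho)^\sigma=\alpha^{\rho\sigma}$. Put

$$\hat\alpha=\bigwedge_xc_x\alpha\ \wedge\bigwedge_{\rho\text{ singular}}s_\rho\alpha^\rho\ \in C.$$

We have $\alpha\le\hat\alpha\le c_x\alpha$. So the elements $\hat\alpha$ cover $1$, and $c_x\hat\alpha=c_x\alpha$. For a permutation $\rho$ we have $s_\rho\widehat{\alpha^\rho}=\hat\alpha$, since $s_\rho\alpha^\rho=\alpha$ and $s_\rho c_x=c_{\rho(x)}s_\rho$.

Let $A'=A\times\mathbb N$, and let $\pi$ be the projection to $A$, with $\pi(\bot)=\bot$. We label each $d\in{}^VA'$ by an atom $\ell(d)$ of $D$.

**Singular nominative sets.** For any $d$, let $\tau_d$ send each undefined name to $\bot$ and each defined name to the first name with the same value. Then $d\tau_d=d$, and $d\rho=d\sigma$ implies $\tau_d\rho=\tau_d\sigma$. For singular $\rho$ we have $\pi d\in s_\rho\alpha\iff\pi d\in s_{\tau_d\rho}\alpha$. So, for fixed $d$, this condition depends only on $d\rho$.

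If $d$ is singular, so is $\tau_d$. Let $\ell(d)$ be the unique $\alpha$ with $\pi d\in s_{\tau_d}\alpha$. For every $d$ and every singular $\rho$ we then have

$$\ell(d\rho)=\alpha\iff\pi d\in s_\rho\alpha.\tag{2}$$

Indeed, with $\tau=\tau_{d\rho}$, the left side says that $\pi d\in s_{\rho\tau}\alpha$, and $d\rho\tau=d\rho$.

**Nonsingular nominative sets.** Permutations of $V$ act freely on these. Choose one $d$ in each orbit. Choose $\ell(d)$ uniformly at random among the $\alpha$ with $\pi d\in\hat\alpha$, independently for different orbits. Put $\ell(d\rho)=\ell(d)^\rho$ for permutations $\rho$.

Suppose that the values of $d$ outside $x$ are defined and distinct, that $a\in A$, and that $(\pi d)[x\mapsto a]\in\hat\alpha$. For large $m$, the nominative sets $d[x\mapsto(a,m)]$ are nonsingular and lie in different orbits. With probability 1, one of them has label $\alpha$. There are countably many such requirements, so we may fix a labelling that meets all of them.

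**Verification.** For every $d$,

$$\pi d\in\widehat{\ell(d)}.\tag{3}$$

For nonsingular $d$ this holds by construction. For singular $d$ it follows from $s_{\tau_d}\alpha\le s_{\tau_d}\hat\alpha$ and $d\tau_d=d$.

Next, $\ell(d\rho)=\ell(d)^\rho$ for all $d,\rho$. For singular $\rho$ this follows from (2) and (3). For a permutation $\rho$ and nonsingular $d$ it holds by construction. For a permutation $\rho$ and singular $d$, apply the first case to $\tau_d\rho$ and to $\tau_d$.

We claim that

$$\pi d\in c_x\alpha\iff\ell(d[x\mapsto a'])=\alpha\text{ for some }a'\in A'\cup\{\bot\}.\tag{4}$$

The implication from right to left follows from (3). For the converse, let $\pi d\in c_x\alpha$.

Suppose first that $d$ has an undefined name or a repeated value outside $x$. Then some singular $\rho$ of the form $y\mapsto\bot$ or $y\mapsto z$, with $y,z\ne x$, fixes every $d[x\mapsto a']$. So $\pi d\in s_\rho c_x\alpha=c_xs_\rho\alpha$, and (2) gives the required $a'$.

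Otherwise use $c_x\alpha=c_x\hat\alpha$ to find $a$ with $(\pi d)[x\mapsto a]\in\hat\alpha$. If $a\in A$, the choice of the labelling gives $a'$. If $a=\bot$, then $\alpha\le-e_x$: otherwise $\hat\alpha\le c_y\alpha\le e_x$ for a name $y\ne x$. For the renaming $\rho:x\mapsto\bot$, the valid inequality $p\wedge-e_x\le s_\rho p$ gives $\alpha^\rho=\alpha$. Thus $\hat\alpha\le s_\rho\alpha$, and (2) gives $\ell(d[x\mapsto\bot])=\alpha$. This proves (4).

For $b\in D$ put $f(b)=\{d\mid\ell(d)\le b\}$. The map $f$ preserves the Boolean operations and the $s_\rho$. If $b\in D$ is deficient, then $\alpha\le b$ implies $\hat\alpha\le b$, and the same holds for $-b$. So (3) gives $d\in f(b)\iff\pi d\in b$ for such $b$. Consequently $f$ preserves $e_x$. By (4), it satisfies $f(c_xb)=c_xf(b)$ whenever $b,c_xb\in D$. Also by (4), every atom occurs as a label.

By induction on subterms, the image under $f$ of the value of $t$ is a value of $t$ in the set algebra over $A'$. This image is nonempty. ∎

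**Theorem 2 (completeness for set algebras).** Let $|V|\ge2$. Every 1-correct algebra of extended or polyadic kind satisfies all valid identities. In particular, representable quasi-polyadic algebras have a basis consisting of the Boolean laws, the additivity of $c_x$ and $s_\rho$, and identities in one variable. This basis uses three variables in all.

*Proof.* Suppose that $t=0$ fails in such an algebra. Keep only the operations whose names lie in a finite set that has at least two elements and contains the names of $t$. By Statement 1 this reduct is 1-correct. By Statement 2 and Theorem 1, $t=0$ is not valid. ∎

**Theorem 3 (completeness for $L^{QC}_\bot$).** Let $|V|\ge2$. In each of the semantics R and P, the following identities form a basis of $L^{QC}_\bot$:

1. the distributive lattice laws for $\vee,\wedge$;
2. $R_\rho(p\vee q)=R_\rho p\vee R_\rho q$ and $\exists x(p\vee q)=\exists xp\vee\exists xq$;
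3. the identities in one variable that are valid in this semantics.

*Proof.* Let an algebra $M$ satisfy 1–3. Put

$$U={\sim}Ex,\qquad a^+=a\vee U,\qquad a^-=(\neg a)^+.$$

On predicates, $U=(\varnothing,\varnothing)$, $(T,F)^+=(T,\varnothing)$ and $(T,F)^-=(F,\varnothing)$. In $M$ we have $\neg(a^-)=a\wedge U$. By distributivity, $a^+$ and $a^-$ therefore determine $a$.

Equip $B=\{a^+\mid a\in M\}$ with $\vee,\wedge$, the complement ${\sim}$, and

$$s_\rho=R_\rho,\qquad e_x=(Ex)^+,\qquad c_xb=\exists xb\vee R_{x\mapsto\bot}b.$$

For an algebra of predicates this construction gives the extended set algebra. So 1–3 imply that $B$ is a 1-correct algebra. By Theorem 2, it satisfies all valid identities of extended kind.

The following equalities hold in $M$, by 1 for disjunction and by 3 for the other compositions.

| $b$ | $b^+$ | $b^-$ |
|---|---|---|
| $a_1\vee a_2$ | $a_1^+\vee a_2^+$ | $a_1^-\wedge a_2^-$ |
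| $\neg a$ | $a^-$ | $a^+$ |
| ${\sim}a$ | ${\sim}(a^+\vee a^-)$ | $U$ |
| $R_\rho a$ | $s_\rho a^+$ | $s_\rho a^-$ |
| $\exists xa$ | $c_x(e_x\wedge a^+)$ | ${\sim}c_x(e_x\wedge{\sim}a^-)$ |
| $Ex$ | $e_x$ | ${\sim}e_x$ |

The table translates each term $\Phi$ into two terms $\Phi^+,\Phi^-$ of extended kind, in variables $p^+,p^-$.

If $\Phi=\Psi$ is valid in semantics R, then $\Phi^+=\Psi^+$ and $\Phi^-=\Psi^-$ are valid in set algebras. They hold in $B$, so $\Phi=\Psi$ holds in $M$.

In semantics P, the two identities are valid after each $p^-$ is replaced by $p^-\wedge{\sim}p^+$. This replacement changes no value in $M$, since $a^-\wedge{\sim}a^+=a^-$ is then an instance of 3. ∎

## 3. Logics without the predicate complement

Write $\Phi\le\Psi$ for the identity $\Phi\vee\Psi=\Psi$. Fix distinct names $x,y$ and an even $N\ge4$. Put $P_1=\exists y\,p_1$, $P_2=\exists y\,p_2$, and

$$K[\Phi]=\exists y(w_1\wedge\exists x(w_2\wedge\exists y(w_3\wedge\cdots\exists y(w_{N-1}\wedge\Phi)\cdots))).$$

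Let $I_N$ be the following identity of $L^Q_\bot$:

$$Ex\wedge P_1\wedge K[\forall x(P_2\vee q)]\ \le\ P_2\vee K[\exists x(P_1\wedge q)].$$

**Statement 4.** $I_N$ is valid in semantics R, and hence in semantics P.

*Proof.* The maps $(T,F)\mapsto T$ and $(T,F)\mapsto-F$ take $\vee,\wedge,\exists,\forall,Ex$ to the corresponding operations on sets. So it suffices to check $I_N$ for sets.

Let $d(x)=a\in A$ and $d\in P_1\setminus P_2$. Suppose that $d'$ agrees with $d$ outside $x,y$ and lies in $\forall_x(P_2\cup q)$. Then $d'[x\mapsto a]$ lies in $P_1\setminus P_2$, and hence in $q$. So $d'\in\exists_x(P_1\cap q)$. The context $K$ is monotone, and at $d$ it evaluates its argument only at such $d'$. ∎

We construct an algebra in which $I_N$ fails, although no identity in few variables detects this.

**The order on nominative sets.** Let $V$ be finite, $|V|=n\ge2$. Take a set $Z$ of $n-2$ new values and put

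$$A=\{0,1,\dots,N,\infty\}\cup Z,\qquad A^-=A\setminus\{1\}.$$

The *$z$-face* of $d$ is its restriction to $V\setminus\{z\}$. For a $z$-face $\lambda$, let $\lambda[a]$ be its extension by $z\mapsto a$.

A face is *special of height $j$*, where $1\le j\le N$, if its set of values is exactly $Z\cup\{j\}$. Any other face has height $\infty$ if it contains $\infty$, and height $0$ otherwise. For two $z$-faces write $\lambda\sqsubseteq\lambda'$ in any of these cases: they are equal; $\lambda$ has smaller height; both have height $0$; both have height $\infty$.

Write $d\le d'$ if all of the following hold:

- $d$ and $d'$ have the same undefined names;
- $d(z)=\infty$ implies $d'(z)=\infty$;
- for every $z$, the $z$-faces of $d$ and $d'$ are related by $\sqsubseteq$.

For a special face of height $j<N$, call the value $j+1$ *loose*. For a special face of height $N$, the loose values are $0$ and the elements of $Z$. Obtain $\preceq$ from $\le$ by deleting the pairs $(\lambda[a],\lambda[a'])$ in which $\lambda$ is special, $a$ is loose for $\lambda$, and $a'\ne a$.

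Both relations are preorders. For $\preceq$, observe that if $\lambda[a]\le d\le\lambda[a']$ with $\lambda$ special, then $d$ also extends $\lambda$. A set is *admissible* if it is upward closed under $\preceq$.

**Statement 5.**

a) Permutations of names preserve $\le$ and $\preceq$. If $\rho$ is singular and $d\le d'$, then $d\rho\preceq d'\rho$.

b) For every face $\lambda$ and every $a\in A$, we have $\lambda[0]\le\lambda[a]\le\lambda[\infty]$. If $d\le d'$ have different $z$-faces $\lambda,\lambda'$, then $\lambda[a]\preceq\lambda'[\infty]$ and $\lambda[0]\preceq\lambda'[a]$.

c) If $\lambda,\lambda'$ are special faces of heights $j$ and $j'\ge j+2$, possibly omitting different names, then $\lambda[j+1]\preceq\lambda'[\infty]$.

*Proof.* a) The claim about permutations is clear. Let $\rho$ be singular and fix $z$. The first two conditions for $d\rho\le d'\rho$ are immediate, so consider the $z$-faces.

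If $\rho$ maps $V\setminus\{z\}$ bijectively onto some $V\setminus\{z'\}$, these faces are the same rearrangement of the $z'$-faces of $d,d'$. Otherwise neither is special, and the second contains $\infty$ if the first does. Hence $d\rho\le d'\rho$.

If $d\rho$ and $d'\rho$ share a special $z$-face, then the first case applies and $d,d'$ agree outside $z'$. Being singular, $\rho$ does not take the value $z'$. So $d\rho=d'\rho$, and the pair is not deleted.

b) Consider a face other than the $z$-face. For $\lambda'[\infty]$ it has height $\infty$. For $\lambda[0]$ it has height $0$, unless it contains $\infty$, in which case so does the corresponding face of $\lambda'[a]$. This gives the stated comparisons under $\le$, including the case $\lambda=\lambda'$. These other faces are not special, so no pair is deleted when $\lambda\ne\lambda'$.

c) Every face of $\lambda[j+1]$ has height at most $j+1$, and every face of $\lambda'[\infty]$ has height at least $j+2$. Both nominative sets are total, and the first does not contain $\infty$. ∎

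By b), quantifying an admissible set, over $A$ or over $A^-$, gives a set that is upward closed even under $\le$. By a), the same holds for singular renamings. Moreover, b) gives the following for an admissible set and either range of quantification.

> **(W)** At a face that is not special of height $N$, the universal quantifier is decided by the value $0$. The existential quantifier is decided by the value $\infty$, together with the value $j+1$ if the face is special of height $j$.

The pairs of disjoint admissible sets therefore carry two algebras in the signature of $L^Q_\bot$. In $M$ the quantifiers range over $A$, and in $M^-$ they range over $A^-$. The algebra $M$ is a subalgebra of the algebra of P-predicates over $A$. Restriction to ${}^VA^-$ is a homomorphism from $M^-$ to the algebra of P-predicates over $A^-$.

Let $S_j$ be the set of nominative sets having no value in $\{j+1,\dots,N\}$. Put $S=S_2\cup{}^VA^-$.

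**Statement 6.** Agreement on $S$ is a congruence of $M^-$.

*Proof.* The set $S$ is closed under renamings. Let $\lambda$ be a face of an element of $S$. If $\lambda$ does not contain $1$, all $\lambda[a]$ with $a\in A^-$ lie in $S$. Otherwise $\lambda$ is a face of an element of $S_2$, and it is either nonspecial or special of height $1$. By (W), only the values $0,2,\infty$ matter, and they keep us in $S_2$. ∎

Denote the quotient algebra by $Q$.

**Statement 7.** If $N=4k+4$, then $Q$ satisfies every identity of $L^Q_\bot$ in at most $k$ variables that is valid in semantics P.

*Proof.* For $j<N$, call an admissible set $X$ *$j$-tame* if $\lambda[j+1]\in X$ implies $\lambda[\infty]\in X$ for all special faces $\lambda$ of height $j$. If $X$ is not $j$-tame, then it is $j'$-tame for all $j'\ge j+2$, by Statement 5c. So tameness fails for at most two values of $j$.

A valuation of $k$ variables consists of $2k$ admissible sets. Since $N-2>4k$, all of them are $j$-tame for some $j$ with $2\le j<N$. Unions, intersections and permutations of names preserve $j$-tameness. The sets $e_x,-e_x$ and the results of quantifiers and singular renamings are upward closed under $\le$, and hence tame. So both components of every term value are $j$-tame, in $M$ and in $M^-$.

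The values of a term in $M$ and in $M^-$ agree on $S_j$, by induction on the term. Indeed, $S_j$ is closed under renamings. By (W) and tameness, a quantifier at an element of $S_j$ is decided by values among $0,2,\dots,j,\infty$. These belong to $A^-$ and keep us in $S_j$.

Thus the two sides of a valid identity, evaluated in $M^-$, agree on $S_2\subseteq S_j$. They also agree on ${}^VA^-$, by the restriction homomorphism. ∎

**Theorem 4.** Let $|V|\ge2$. The valid identity $I_{4k+4}$ is not derivable from the identities of $L^Q_\bot$ in at most $k$ variables that are valid in semantics P. Hence $L^Q_\bot$ has no basis with boundedly many variables, either in semantics R or in semantics P.

*Proof.* A derivation uses finitely many names, so by Statement 1 we may assume that $V$ is finite. By Statement 7 it suffices to refute $I_N$ in $Q$ for $N=4k+4$.

Assign the elements of $Z$ bijectively to the names other than $x,y$. For $1\le j<N$, let $d_j$ extend this assignment by giving $x$ the odd and $y$ the even member of $\{j,j+1\}$. Let $\lambda$ be the $x$-face of $d_{N-1}$. It is special of height $N$.

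Give all variables empty falsity domains and the following admissible truth domains:

- $w_j$ is the $\preceq$-upward closure of $\{d_j\}$;
- $q$ is the $\preceq$-upward closure of $\{\lambda[a]\mid a\in\{0\}\cup Z\}$;
- $p_i$, for $i=1,2$, is the set of nominative sets whose $y$-face has height at least $i$.

The set $p_i$ does not depend on $y$, so $P_i=p_i$.

Because $j+1$ is loose at height $j$, the only element of $w_j$ extending the height-$j$ face of $d_j$ is $d_j$ itself. Hence, in $M^-$, the term $K[\Phi]$ is true at $d_1$ iff $\Phi$ is true at $d_{N-1}$.

For $a\in A$, the nominative set $\lambda[a]$ lies in $q$ exactly when $a\in\{0\}\cup Z$. It lies in $p_i$ exactly when $a\in\{i,\dots,N,\infty\}$. Since $1\notin A^-$, the term $\forall x(P_2\vee q)$ is true at $d_{N-1}$, while $\exists x(P_1\wedge q)$ is not.

Finally, $d_1\in S$, its name $x$ is defined, and $d_1\in p_1\setminus p_2$. So the left side of $I_N$ is true at $d_1$ and the right side is not. ∎

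## 4. Logics without renominations. Diagonal-free algebras

Now let $V=\{1,\dots,n\}$ with $n\ge2$, and let all algebras be diagonal-free. Statement 3 is no longer available, because an element cannot be compared with a renamed copy of itself. We compare two different directions instead, and encode only the smaller one.

Write $Si$ for $S\cup\{i\}$. A *corner* is a triple $(S,i,j)$ with $i,j$ distinct names outside $S\subseteq V$. There are $n(n-1)2^{n-2}$ corners. Put $k(n)=3n(n-1)2^{n-2}$.

**Statement 8.** Let $B$ be countable and 1-correct, and let $B^*\supseteq B$ be its ultrapower by a nonprincipal ultrafilter on $\mathbb N$. There are a $k(n)$-generated subalgebra $C\subseteq B^*$ and elements $o_{S,i,j}\in C_S$ such that, for every corner:

a) $o_{S,i,j}\vee o_{S,j,i}=1$;

b) each $b\in B_{Si}$ coincides below $o_{S,i,j}$ with a Boolean combination of elements of $B_S\cup C_{Si}$.

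*Proof.* Fix an enumeration of each $B_R$, $R\subseteq V$, allowing repetitions. Consider a corner $(S,i,j)$, and let $b_1,b_2,\dots$ be the enumeration of $B_{Si}$.

For $M\in\mathbb N$, let $\Pi$ and $\Pi'$ be the partitions of $1$ generated by the first $M$ elements of $B_{Si}$ and of $B_{Sj}$. Let $\Omega\subseteq B_S$ be the partition generated by all $c_ia$ with $a\in\Pi$ and all $c_ja'$ with $a'\in\Pi'$.

Fix a cell $\omega\in\Omega$. List the cells $a_1,\dots,a_p$ of $\Pi$ that meet $\omega$, and the cells $a_1',\dots,a_q'$ of $\Pi'$ that meet $\omega$. Then $\omega\le c_ia_l$ and $\omega\le c_ja_l'$ for every listed cell.

Call $m\le M$ *new* if, below $\omega$, the element $b_m$ is not a Boolean combination of $b_1,\dots,b_{m-1}$. Each new index refines the partition of $\omega$. So there are fewer than $p$ new indices $m_1<m_2<\cdots$.

Define $G,G',H\in B_{S\cup\{i,j\}}$ cell by cell. If $p>q$, they are $0$ below $\omega$. If $p\le q$, then below $\omega$

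$$G=\bigvee_{l\le p}(a_l\wedge a_l'),\qquad G'=\bigvee_{l<p}(a_{l+1}\wedge a_l'),\qquad H=\bigvee_l(b_{m_l}\wedge a_l').$$

Consider the following terms, which do not depend on $M$:

$$o=c_jG,\qquad \tau_1=o\wedge-c_jG',$$

$$\tau_l'=c_i(G\wedge\tau_l),\qquad \tau_{l+1}=c_j(G'\wedge\tau_l'),\qquad \sigma_l=c_j(H\wedge\tau_l').$$

By (1), $o$ is the join of the cells with $p\le q$. Below such a cell, induction gives $\tau_l=a_l$ and $\tau_l'=a_l'$ for $l\le p$. It follows that $\sigma_l=b_{m_l}$ whenever $m_l$ exists. Also $o\in B_S$ and $\sigma_l\in B_{Si}$. The corner $(S,j,i)$ uses the same partition $\Omega$, so a) holds for each $M$.

Now fix $m\le M$. Let $\Omega_m$ be the partition generated by the elements $c_ia$, where $a$ is a cell of the partition generated by $b_1,\dots,b_m$. It does not depend on $M$, and $\Omega$ refines it. The cell of $\Omega_m$ containing $\omega$ determines which Boolean combinations of $b_1,\dots,b_m$ meet $\omega$. It therefore determines which indices up to $m$ are new, and how $b_m$ is expressed through the corresponding elements $b_{m_l}$.

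Hence $o\wedge b_m=o\wedge\beta_m$, where $\beta_m$ is a Boolean expression in $\sigma_1,\dots,\sigma_m$ and the cells of $\Omega_m$. The expression is **the same for all $M\ge m$**.

For each corner, the three sequences $G,G',H$ indexed by $M$ define three elements of $B^*$. Let $C$ be generated by all these elements. Łoś's theorem gives a) and b). ∎

**Theorem 5 (counter-model existence).** Let $B$ be countable, simple and $k(n)$-correct, and let $0\ne b_0\in B$. There is a homomorphism from $B$ to a diagonal-free set algebra under which $b_0$ has a nonempty image.

*Proof.* Take $B^*$ and $C$ from Statement 8. The algebra $B^*$ is simple and $k(n)$-correct. So $C$ is countable and simple and satisfies all valid identities. By Statement 2 we may regard $C$ as an algebra of relations on $A^V$. Passing to an elementary extension, we may assume that this relational structure is $\omega$-saturated.

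We build finite sets $U_1,\dots,U_n$, with a map $\pi$ from their disjoint union to $A$. A *tuple on $S$* chooses an element of $U_i$ for each $i\in S$. Each tuple $t$ on $S$ is labelled by an ultrafilter $u_t$ of $B^*$, subject to two conditions.

1. An element of $C_S$ belongs to $u_t$ iff it is true at $\pi t$.
2. If $t'$ is the restriction of $t$ to $S'$, then $u_t$ and $u_{t'}$ agree on $B_{S'}$.

The second condition concerns $B$ only, not all of $B^*$.

**Labelling one more tuple.** Let $t$ be a tuple on a nonempty set $T$, all of whose proper restrictions are labelled. We show that $t$ can be labelled. Write $t_i$ for its restriction to $T\setminus\{i\}$.

For distinct $i,j\in T$, draw an arrow $i\to j$ if $o_{S,i,j}$ is true at $\pi t$, where $S=T\setminus\{i,j\}$. By Statement 8a, any two names of $T$ are joined by an arrow. A finite tournament has a vertex from which every vertex is reachable; let $i_0$ be such a vertex.

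Choose an ultrafilter $u$ of $B^*$ containing $u_{t_{i_0}}\cap B^*_{T\setminus\{i_0\}}$ and all elements of $C_T$ true at $\pi t$. This is possible. Indeed, if $a$ is in the first family and $b$ in the second, then $c_{i_0}b\in u_{t_{i_0}}$ by condition 1. So $c_{i_0}(a\wedge b)=a\wedge c_{i_0}b\ne0$.

Call $i\in T$ *good* if $u$ and $u_{t_i}$ agree on $B_{T\setminus\{i\}}$. The name $i_0$ is good. Suppose that $i$ is good and $i\to j$, and put $S=T\setminus\{i,j\}$. Then $u$ and $u_{t_j}$ agree on $B_S$, since both agree there with the label of $t|_S$. They agree on $C_{Si}$ by condition 1, and both contain $o_{S,i,j}$. By Statement 8b they agree on $B_{Si}$. So $j$ is good.

Thus all names of $T$ are good, and $u_t=u$ satisfies both conditions.

**Adding witnesses.** Start with an ultrafilter $u$ of $B^*$ containing $b_0$. By saturation, $u\cap C$ is realized at some $d\in A^V$. Let each $U_i$ consist of one element, with image $d(i)$, and label every tuple by $u$.

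Now suppose that $t$ is a tuple on $V\setminus\{i\}$, that $b\in B$, and that $c_ib\in u_t$. By (1), some ultrafilter $u$ contains $b$ and $u_t\cap B^*_{V\setminus\{i\}}$. For every $e\in u\cap C$, the element $c_ie$ is true at $\pi t$. By saturation, $u\cap C$ is therefore realized at $(\pi t)[i\mapsto a]$ for some $a\in A$.

Add to $U_i$ a new element $a'$ with $\pi a'=a$. Label by $u$ every restriction of $t[i\mapsto a']$ that contains $a'$. Conditions 1 and 2 hold for these tuples. Label the remaining new tuples in order of size, by the preceding argument.

In countably many steps we treat every such pair $(t,b)$. On the resulting product $U_1\times\dots\times U_n$, the map $b\mapsto\{t\mid b\in u_t\}$ preserves the Boolean operations. It preserves each $c_i$, by condition 2 and the added witnesses. The image of $b_0$ is nonempty. Taking preimages under surjections $\mathbb N\to U_i$ gives a homomorphism into the set algebra on $\mathbb N^V$. ∎

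**Theorem 6 (completeness).** For finite $n\ge2$, the variety of representable diagonal-free cylindric algebras of dimension $n$ has a basis in at most $3n(n-1)2^{n-2}$ variables. Equivalently, the product modal logic $\mathbf{S5}^n$ is axiomatizable with this number of propositional variables.

*Proof.* The Boolean laws and additivity use at most three variables. So the valid identities in at most $k(n)$ variables define the $k(n)$-correct algebras. By Statement 2 and Theorem 5, an identity failing in such an algebra is not valid. The modal formulation follows because these set algebras are the algebras of $n$-fold products of universal frames, which determine $\mathbf{S5}^n$ [15]. ∎

## Conclusion

For at least two names, the identities of the equality-free logic $L^{QC}_\bot$ reduce to elementary distributive laws and laws about a single predicate. No unessential names are needed. For $L^Q_\bot$ no bounded number of predicate variables suffices, even with two names. The proofs also give finite-variable bases for representable quasi-polyadic algebras of any dimension at least 2, and for representable diagonal-free algebras of any finite dimension at least 2. In finite dimensions from three on, such bases must be infinite [5].

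Theorem 4 concerns bases of identities and does not exclude calculi with additional inference rules. We have not determined the least bound in Theorem 6, nor whether it can be made independent of $n$. In particular, the diagonal-free case in infinite dimension is not settled here.
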